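# A SHORT PROOF OF THE COMPLETE CLASS THEOREM FOR BAYESIAN BIO-ASSAY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In a bio-assay, $n_i$ subjects receive the dose $t_i$, for $i=1,\dots,k$, and each responds independently with probability $F(t_i)$. Here $F$ is an unknown right continuous distribution function. It is to be estimated from the vector $Y$ of response counts, with loss the integrated squared error with respect to a fixed, arbitrary distribution function $W$. Kraft and van Eeden [6] deduced from a general theorem of LeCam [7] that the closure of the set of Bayes' rules is a complete class.

This note gives a direct proof. It uses the least squares property of a weighted mean, Helly's selection theorem and bounded convergence. It needs no minimax or separation theorem, no topology on a priori distributions and no differentiation.

Sections 2 and 3 set up the notation and two properties of weighted means. Section 4 shows that every rule is matched or improved, at all $F$, by a limit of Bayes' rules. It also shows that a strict improvement is available unless the rule agrees with such a limit almost everywhere $(W)$. The example in Section 5 shows that this allowance for null sets cannot be removed. Earlier work is discussed in Section 7.

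**2. Rules and their risks.** A *rule* $G$ assigns to each of the finitely many values $y$ of $Y$ a non-decreasing function $G_y$ from the real line to $[0,1]$. Its risk is

$$R(F,G)=\sum_y p_y(F)\int (F-G_y)^2\,dW,\qquad p_y(F)=\prod_{i=1}^k\binom{n_i}{y_i}F(t_i)^{y_i}(1-F(t_i))^{n_i-y_i}.$$

Two rules are *equivalent* if, for each $y$, they agree almost everywhere $(W)$. Equivalent rules have the same risk.

As in [6], rules carry the topology of pointwise convergence of $G_y(x)$ for all $x$ and $y$. Helly's theorem ([9], Chapter 7, Exercise 13) states that any sequence of non-decreasing functions from the real line to $[0,1]$ has a subsequence converging at every point. Applying it once for each $y$, we see that any sequence of rules has a subsequence converging to a rule.

**3. A priori distributions given by lists.** Let $\pi=(F_1,\dots,F_s)$ be a finite list of distribution functions, with repetitions allowed. Put

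$$S(\pi,G)=\sum_{j=1}^s R(F_j,G),\qquad m_y(\pi)=\sum_{j=1}^s p_y(F_j),\qquad B^\pi_y=\frac{1}{m_y(\pi)}\sum_{j=1}^s p_y(F_j)F_j .$$

Only lists with all $m_y(\pi)>0$ will be considered. For each $x$ and $y$, the weighted mean $u=B^\pi_y(x)$ minimizes $\sum_j p_y(F_j)(F_j(x)-u)^2$. Integrating over $x$ and summing over $y$ gives

$$S(\pi,B^\pi)\le S(\pi,G)\quad\text{for every rule } G. \tag{1}$$

Thus $B^\pi$ is a Bayes' rule for the a priori distribution which draws an entry of $\pi$ at random.

Write $\pi+F$ for the list with $F$ appended. The new term changes the weighted mean by

$$\bigl|B^{\pi+F}_y(x)-B^\pi_y(x)\bigr|=\frac{p_y(F)\,|F(x)-B^\pi_y(x)|}{m_y(\pi)+p_y(F)}\le\frac1{m_y(\pi)}. \tag{2}$$

**4. The complete class theorem.** Let $\mathcal C$ be the closure of the set of rules $B^\pi$.

THEOREM. *Let $G$ be any rule.*

(a) *There is a rule $G^*\in\mathcal C$ with $R(F,G^*)\le R(F,G)$ for every distribution function $F$.*

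(b) *If $G$ is equivalent to no member of $\mathcal C$, then $G^*$ can be chosen so that, in addition, the inequality is strict whenever $0<F(t_i)<1$ for all $i$.*

Since $\mathcal C$ is contained in the closure of the set of all Bayes' rules, both statements follow for that closure too.

PROOF. (a) For $r=1,2,\dots$ let $\Pi_r$ be the set of lists with $m_y(\pi)\ge r$ for every $y$. It is not empty, since it contains any long enough list of copies of the standard normal distribution function. If it contains $\pi$, it contains every $\pi+F$. By (1),

$$D(\pi)=S(\pi,G)-S(\pi,B^\pi)\ge0,$$

so we can choose $\pi_r\in\Pi_r$ with $D(\pi_r)\le\inf_{\Pi_r}D+1/r$.

Let $F$ be arbitrary and write $B'=B^{\pi_r+F}$. The choice of $\pi_r$, followed by (1), gives

$$\begin{aligned}
D(\pi_r)-1/r\le D(\pi_r+F)&=S(\pi_r,G)-S(\pi_r,B')+R(F,G)-R(F,B')\\
&\le D(\pi_r)+R(F,G)-R(F,B').
\end{aligned}$$

Hence

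$$R(F,B^{\pi_r+F})\le R(F,G)+1/r. \tag{3}$$

By Helly's theorem, a subsequence of $B^{\pi_r}$ converges to a rule $G^*\in\mathcal C$. Neither the subsequence nor $G^*$ depends on $F$. By (2), $B^{\pi_r+F}$ converges to $G^*$ along the same subsequence, whatever $F$ may be. Bounded convergence in (3) now gives $R(F,G^*)\le R(F,G)$.

(b) Take $G^*$ from (a) and let $H=(G+G^*)/2$, which is again a rule. Expanding the squares,

$$R(F,H)=\tfrac12R(F,G)+\tfrac12R(F,G^*)-\tfrac14\sum_y p_y(F)\int(G_y-G^*_y)^2\,dW\le R(F,G).$$

Since $G$ is not equivalent to $G^*$, one of the integrals is positive. The inequality is therefore strict when all $p_y(F)>0$, as is the case when $0<F(t_i)<1$ for all $i$. Now apply (a) to $H$. ∎

**5. Example.** Part (a) is essential completeness, and part (b) is completeness with equivalent rules identified. The following example, which the proof does not use, shows that the identification is necessary. It exhibits an admissible rule outside the closure of the set of all Bayes' rules.

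Take $k=n_1=1$ and $t_1=0$, and let $W$ be uniform on $(0,1)$. Let $G_0\equiv1$ and $G_1\equiv\frac12$.

*The rule $G$ is admissible.* Suppose that $R(F,H)\le R(F,G)$ for all $F$. Taking for $F$ the unit mass at $\epsilon\in(0,1)$ gives $\int_\epsilon^1(1-H_0)^2dx\le\epsilon$. Letting $\epsilon\to0$, we find $H_0=1$ almost everywhere on $(0,1)$. Taking next the $F$ with mass $\frac12$ at each of $0$ and $1$ gives

$$\tfrac18+\tfrac12\int_0^1(\tfrac12-H_1)^2dx\le\tfrac18 .$$

So $H$ is equivalent to $G$ and has the same risk.

*The rule $G$ is not in the closure of the Bayes' rules.* Let $B$ minimize the average risk for any a priori distribution, and put $\mu=EF(0)=P(Y=1)$. If $P(Y=y)>0$, the least squares property of the mean forces $B_y(x)=E(F(x)\mid Y=y)$ for almost all $x\in(0,1)$. This conditional expectation is non-decreasing and right continuous in $x$, and $B_y$ is non-decreasing. Since $E[F(0)^2]\ge\mu^2$, it follows that

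$$\begin{aligned}
B_0(0)&\le E(F(0)\mid Y=0)=\frac{\mu-E[F(0)^2]}{1-\mu}\le\mu&&\text{if }\mu<1,\\
B_1(\tfrac12)&\ge E(F(0)\mid Y=1)=\frac{E[F(0)^2]}{\mu}\ge\mu&&\text{if }\mu>0.
\end{aligned}$$

The bound $B_0(0)\le\mu$ is trivial if $\mu=1$, and $B_1(\frac12)\ge\mu$ is trivial if $\mu=0$. Every Bayes' rule thus satisfies $B_0(0)\le B_1(\frac12)$. This condition defines a closed set of rules, and $G$ violates it.

**6. Remarks.**

1. For $a,u,v\in[0,1]$ we have $|(a-u)^2-(a-v)^2|\le2|u-v|$. Hence (2) and (3) give $R(F,B^{\pi_r})\le R(F,G)+3/r$ for all $F$. Up to an arbitrarily small error, uniform in $F$, every rule is therefore matched by a Bayes' rule whose a priori distribution has finite support.

2. The rule $G$ enters the proof of (a) only through its risk function and the inequality (1). That inequality survives averaging over $G$, so (a) also holds for randomized rules.

3. The parameter $F$, and with it the entries of the lists, may be confined to any family having a member with $0<F(t_i)<1$ for all $i$. That member takes the place of the normal distribution function in the proof.

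**7. Related work.** The proof in [6] checks the hypotheses of Theorem 4 of LeCam [7], an extension of the theory of Wald [10]. Most of its length goes to the continuity of the risk, for which $W$ is split into discrete and continuous parts. That check can be shortened by working with sequences, but the dominating rule must then still be obtained from LeCam's theorem. For finite sample spaces, Brown [1] describes a complete class by a stepwise Bayes' construction.

The closest arguments are those of Komaki [5] and Kamiya [4], and the idea of making $D$ small is taken from them. Komaki treats Kullback–Leibler prediction on a finite sample space. He minimizes the corresponding difference of Bayes' risks over weakly compact sets of a priori distributions, each containing a small multiple of a fixed measure. He then differentiates at the minimizers and passes to a limit. Kamiya treats $\alpha$-divergence loss with a compact parameter space and positive likelihoods. The proof of his Proposition 7.1 contains an analogue of (3), obtained by mixing an exact minimizer with a point mass. Behind both lies a projection argument of the kind used by de Finetti for the quadratic score; see Predd et al. [8].

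The simplification here comes from leaving the a priori weights unnormalized. An appended $F$ then contributes its whole risk to $D$, while moving the Bayes' rule by at most $1/r$. An approximate minimizer is consequently enough, and the existence of a minimizer and the computation of a derivative both drop out. The lower bound on $m_y$ that gives this stability also disposes of vanishing likelihoods.

Comparing best responses before and after one more term is added is a familiar device in repeated play; see Hannan [2] and Kalai and Vempala [3]. The midpoint step in (b) is the standard use of strict convexity.
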